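\documentclass[conference,a4paper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\llb}{\llbracket}
\newcommand{\rrb}{\rrbracket}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcB}{\mathcal{B}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\mcL}{\mathcal{L}}
\newcommand{\mcR}{\mathcal{R}}
\newcommand{\mcW}{\mathcal{W}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\mcY}{\mathcal{Y}}
\newcommand{\mcZ}{\mathcal{Z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Zero-Error Feedback Capacity of Rectangular Multiple Access Channels via Weighted Overlap Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shannon's formula gives the zero-error feedback capacity of every finite point-to-point channel. Here a single-letter counterpart is proved for every finite multiple access channel (MAC) that is \emph{rectangular}, meaning that the inputs compatible with an output are unrelated given their maximal common variable. Worst-case noise, any number of transmitters and one message common to all of them are allowed. The converse holds at every block-length $n$, and the region is approached to within $O(n^{-1/3}\log n)$. The zero-error feedback capacity region is also obtained for all two-transmitter MACs with binary inputs, and for all finite two-transmitter MACs when one transmitter overhears the other. For these channels it yields an explicit condition for stabilising a controllable, jointly observable two-sensor linear plant without stable modes. The condition is necessary, and is sufficient when it holds with a margin. For a general MAC with output feedback alone, the formula is shown only to be an outer bound.
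\end{abstract}

\section{Introduction}

In a \emph{multiple access channel} (MAC), several transmitters share a link to one receiver. Without feedback, its ordinary capacity region is known, even with a common message \cite{slepianwolf}. Feedback can enlarge this region, because the transmitters learn about each other's messages and can then cooperate \cite{gaarderwolf,coverleung}. Willems \cite{willems} found the ordinary feedback capacity region when one of the two inputs is determined by the output and the other input; see also \cite{hekstra}.

Control problems with worst-case guarantees call instead for \emph{zero-error} capacity \cite{matveev,nair}. For a single transmitter with feedback, Shannon \cite{shannon} showed that this is either zero or
\begin{equation}
 -\log\ \min_{p}\ \max_{y}\ p(\mcG_y),
\label{eq:shannon}
\end{equation}
where $\mcG_y$ is the set of inputs that can produce the output $y$, and $p$ ranges over probability vectors on the inputs. Zafzouf, Nair and Evans \cite{zne} expressed the zero-error region of a MAC without feedback through nonstochastic information, as a union over input sequences of every length. It was linked to state estimation in \cite{znf}. Both papers leave feedback open, and \cite{znf} asks for closed-loop stabilisability conditions.

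The closest earlier result known to us is that of Dueck \cite{dueck}. He determined the zero-error feedback region for a class of two-transmitter MACs, including the binary adder and union channels, in which each transmitter can infer the other's input from the output. Belokopytov \cite{belokopytov} evaluated its symmetric point for the binary adder. Explicit codes appear in \cite{zbm,jpv}.

In this paper we extend \eqref{eq:shannon} to all finite \emph{rectangular} MACs (Definition~\ref{def:rect}). This class contains all the channels of \cite{willems}, as well as noisy channels on which neither transmitter can infer the other's input. Apart from rates that are forced to vanish, the region consists of the common rates $R_0$ and private rates $R_1,\dots,R_K$ with
\[
 R_0+\sum_{i=1}^K s_iR_i\le-\log\rho(s)\quad\text{for all } s_1,\dots,s_K\ge1,
\]
where $\rho(s)$ is a single-letter minimax like that in \eqref{eq:shannon}. The same theorem settles all two-transmitter MACs with binary inputs, and all finite two-transmitter MACs with feedback and one-sided overhearing. We do not determine the region of a general MAC under output feedback alone.

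The converse counts the overlap classes of the remaining messages, weighting each by powers of its side lengths. Conditioning on a variable that keeps the messages independent is an idea from \cite{willems,hekstra}. The code repeatedly compresses and resends the receiver's remaining uncertainty, as in \cite{ahlswede,ooi}. It adapts the weights $s$ by the rule of Blackwell approachability \cite{blackwell}, familiar from max-weight scheduling \cite{tassiulas}. The point of the proof is that the same weighted count governs both directions.

Section~\ref{sec:model} sets out the model. The capacity theorem is proved in Section~\ref{sec:main} and evaluated for specific channels in Section~\ref{sec:examples}. Stabilisation is treated in Section~\ref{sec:control}, and Section~\ref{sec:conclusion} closes with open questions. Logarithms are to base two.

\section{Zero-Error Communication over MACs with Feedback}
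\label{sec:model}

\subsection{Uncertain Variables, Boxes and Overlap Classes}

We use the language of \cite{nair}. An \emph{uncertain variable} (uv) $X$ is a map on a sample space that carries no probability measure. Its range is $\llb X\rrb$, and $\llb X|y\rrb$ is its range over the samples with $Y=y$. A Cartesian product of nonempty sets is called a \emph{box}. Uv's are \emph{unrelated} if their joint range is a box.

\begin{definition}[Overlap Classes]
Call two points of a set $\mcG\subseteq\mcX_1\times\dots\times\mcX_K$ adjacent if they agree in at least one coordinate. The connected components are the \emph{overlap classes} of $\mcG$, and they form its \emph{overlap partition}.
\end{definition}

{\em Remark:} The class of a point can be found from any one of its coordinates. Its label is the maximal common variable of uv's with joint range $\mcG$. For $K=2$, the logarithm of the number of classes is the nonstochastic information $I_*$ of \cite{nair}.

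\subsection{System Model}

There are $K$ transmitters, and the channel output at time $k$ is
\begin{equation}
 Y_k=f(X^1_k,\dots,X^K_k,W_k)\in\mcY ,
\end{equation}
with inputs $X^i_k\in\mcX_i$ and noise $W_k\in\mcW$. All alphabets are finite. The message $M^i$ has range $[1:\mu^i]$ for $i=0,\dots,K$, and transmitter $i$ knows $M^0$ and $M^i$. The messages and the noise terms are mutually unrelated, and $\llb W_k\rrb=\mcW$. The \emph{fibre} of an output $y$ is
\[
 \mcG_y:=\{x: f(x,w)=y\text{ for some }w\in\mcW\}.
\]
Outputs with empty fibres are discarded.

Under \emph{output feedback}, all transmitters learn $Y_k$ before time $k+1$. We also use a second kind of feedback.

\begin{definition}[Box Feedback]
Fix a partition of each fibre $\mcG_y$ into boxes $\mcB_z=\mcB^1_z\times\dots\times\mcB^K_z$, $z\in\mcZ_y$, where the index sets $\mcZ_y$ are disjoint and have union $\mcZ$. Under \emph{box feedback}, all transmitters learn, before time $k+1$, the index $Z_k\in\mcZ_{Y_k}$ of the box that contains $(X^1_k,\dots,X^K_k)$. The receiver sees only $Y_k$.
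\end{definition}

\begin{definition}[Rectangular MAC]
\label{def:rect}
A MAC is \emph{rectangular} if every overlap class of every fibre is a box.
\end{definition}

{\em Remarks:} Box feedback describes two situations exactly.
\begin{enumerate}
\item A rectangular MAC with output feedback. Take the overlap classes as boxes. Each transmitter finds $Z_k$ from $Y_k$ and its own input.
\item Any two-transmitter MAC with output feedback in which transmitter 2 overhears $X^1_k$ after time $k$, as in the cribbing model of \cite{cribbing}. Take the nonempty sets $\{x^1\}\times\{x^2:(x^1,x^2)\in\mcG_y\}$ as boxes.
\end{enumerate}
For $K=2$, a MAC is rectangular when each fibre is the solution set of one equation $g_y(x^1)=h_y(x^2)$. Examples are the channels of \cite{willems} and all channels $Y=(W,\,g_W(X^1)+h_W(X^2))$ over a finite abelian group.

A code for box feedback consists of maps
\[
 X^i_k=\gamma^i_k(M^0,M^i,Z_{1:k-1}),\quad k=1,\dots,n .
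\]
For output feedback, $Z$ is replaced by $Y$. The code has \emph{zero error} if $\llb M^0,\dots,M^K|y_{1:n}\rrb$ is a singleton for every $y_{1:n}\in\llb Y_{1:n}\rrb$. Let $\mcC^f_{0,n}$ be the set of nonnegative tuples $R=(R_0,\dots,R_K)$ for which some zero-error code of length $n$ has $\mu^i\ge2^{nR_i}$ for all $i$. The \emph{zero-error feedback capacity region} $\mcC^f_0$ is the closure of $\bigcup_n\mcC^f_{0,n}$.

As with \eqref{eq:shannon}, a separate test decides which rates can be positive.

\begin{definition}[Nondegeneracy and Activity]
The MAC is \emph{nondegenerate} if some two input tuples lie in no common fibre. Transmitter $i$ is \emph{active} if some two input tuples that differ only in coordinate $i$ lie in no common box.
\end{definition}

{\em Remark:} On a nondegenerate MAC, one channel use delivers to the receiver a bit known to all transmitters. An active transmitter can pass a private bit to all the other transmitters in one use.

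\section{Weighted Overlap Partitions and Zero-Error Feedback Capacity}
\label{sec:main}

\subsection{Preliminaries on the Contraction Factor}

Let $p=(p_1,\dots,p_K)$, where $p_i$ is a probability vector on $\mcX_i$. These vectors will describe proportions of messages. For weights $s\in(0,\infty)^K$, put
\begin{equation}
 F_y(p,s):=\sum_{z\in\mcZ_y}\ \prod_{i=1}^K p_i(\mcB^i_z)^{s_i}.
\end{equation}

\begin{definition}[Contraction Factor]
The \emph{contraction factor} and its exponent are
\begin{equation}
 \rho(s):=\min_\pi\ \max_{y\in\mcY}\ \sum_p\pi(p)F_y(p,s),
\label{eq:rho}
\end{equation}
and $E(s):=-\log\rho(s)$. Here $\pi$ ranges over finitely supported probability distributions on tuples $p$, called \emph{mixtures}.
\end{definition}

\begin{lemma}
\label{lem:basic}
(a) The minimum in \eqref{eq:rho} is attained by a mixture with at most $|\mcY|+1$ atoms, and
\begin{equation}
 \rho(s)=\max_\lambda\ \min_p\ \sum_y\lambda_yF_y(p,s)>0,
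\label{eq:dual}
\end{equation}
where $\lambda$ ranges over probability vectors on $\mcY$.
(b) $E(1,\dots,1)\le\log|\mcY|$.
(c) $\rho(s)=\rho(s^+)$, where $s^+_i=\max\{s_i,1\}$.
\end{lemma}

\begin{IEEEproof}
The vectors $(F_y(p,s))_y$ form a compact subset of $\mathbb R^{\mcY}$. Carath\'eodory's theorem and the minimax theorem, applied to its convex hull, give the bound on the atoms and the equality in \eqref{eq:dual}. Every input tuple lies in a box, so $\sum_yF_y(p,s)$ is positive, and it is at least one when all $s_i=1$. Taking $\lambda$ uniform gives positivity and (b).

Since $F_y$ is nonincreasing in each $s_i$, we have $\rho(s)\ge\rho(s^+)$. Conversely, take an optimal mixture for $s^+$. Independently for each $i$ with $s_i<1$, replace $p_i$ by a point mass at a letter drawn from $p_i$. The mean of $F_y(\cdot,s)$ under the new mixture equals the mean of $F_y(\cdot,s^+)$ under the old one. This proves (c).
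\end{IEEEproof}

\subsection{The Zero-Error Feedback Capacity Region}

\begin{theorem}
\label{thm:main}
Consider a finite MAC with box feedback; in particular, a rectangular MAC with output feedback. If it is degenerate, then $\mcC^f_0=\{0\}$. Otherwise, let $\mcR$ be the set of nonnegative tuples $R$ such that $R_i=0$ for every inactive transmitter $i$, and
\begin{equation}
 R_0+\sum_{i=1}^Ks_iR_i\le E(s)\quad\text{for all }s\in[1,\infty)^K.
\label{eq:region}
\end{equation}
Then $\mcC^f_0=\mcR$. More precisely, $\mcC^f_{0,n}\subseteq\mcR$ for every $n\ge1$, and
\begin{equation}
 \bigl(1-\kappa n^{-1/3}\log n\bigr)\,\mcR\subseteq\mcC^f_{0,n}
\label{eq:finite}
\end{equation}
for all large $n$, where $\kappa$ depends only on the channel and its boxes.
\end{theorem}

{\em Remarks:} When all $s_i=1$, the right-hand side of \eqref{eq:region} is Shannon's bound \eqref{eq:shannon} for fully cooperating transmitters. Larger weights charge for the fact that some bits are still private. For $K=1$ and $s\ge1$ we have $F_y(p,s)\le p(\mcG_y)^s$, so $E(s)\ge sE(1)$ and the theorem reduces to Shannon's.

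By Lemma~\ref{lem:basic}(c), every $R\in\mcR$ satisfies the inequality in \eqref{eq:region} for all $s\in(0,\infty)^K$. The achievability proof uses this.

\subsubsection{Proof of Converse}

Suppose that the MAC is degenerate, and take any two message tuples. At each time their input tuples lie in a common fibre, so they can produce the same output sequence. Hence all $\mu^i=1$.

Similarly, suppose that transmitter $i$ is inactive, and take two message tuples that differ only in $m^i$. As long as their feedback histories agree, their inputs differ at most in coordinate $i$, and so lie in a common box. The histories can therefore agree forever. Hence $\mu^i=1$.

Now fix a zero-error code, weights $s$, and a possible output history $y_{1:k}$. For each $b=(m^0,z_{1:k})$ with $z_t\in\mcZ_{y_t}$ for all $t$, let
\[
 \mcA_i(b):=\{m^i:\gamma^i_t(m^0,m^i,z_{1:t-1})\in\mcB^i_{z_t}\ \ \forall t\le k\}.
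\]
The boxes in a fibre are disjoint, so a message tuple and a compatible output history determine the feedback history. Thus $\llb M^0,\dots,M^K|y_{1:k}\rrb$ is the disjoint union of the sets $\{m^0\}\times\prod_i\mcA_i(b)$. Keep only those $b$ for which this set is nonempty, and define the weighted count
\begin{equation}
 \Phi(y_{1:k}):=\sum_b\ \prod_{i=1}^K|\mcA_i(b)|^{s_i}.
\label{eq:phi}
\end{equation}

Let $p_{b,i}(x)$ be the fraction of messages in $\mcA_i(b)$ for which transmitter $i$ next sends $x$. Then $|\mcA_i(b,z)|=|\mcA_i(b)|\,p_{b,i}(\mcB^i_z)$. If $\pi_b$ denotes the share of $b$ in the sum \eqref{eq:phi}, it follows that
\[
 \Phi(y_{1:k},y)=\Phi(y_{1:k})\sum_b\pi_bF_y(p_b,s).
\]
By \eqref{eq:rho}, some $y$ makes the last sum at least $\rho(s)$. As $\rho(s)>0$, the extended history is possible.

After $n$ such steps exactly one message tuple remains, so $\Phi(y_{1:n})=1$. Therefore
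\[
 \mu^0\prod_{i=1}^K(\mu^i)^{s_i}\,\rho(s)^n\le1,
\]
which gives $\mcC^f_{0,n}\subseteq\mcR$.

\subsubsection{Proof of Achievability}

Let the MAC be nondegenerate and fix $R\in\mcR$. For an integer $m\ge2$, set
\[
 D:=2^{\lceil\log m\rceil},\qquad L:=m\log D .
\]
Let $N$ be the largest of $|\mcX_1|,\dots,|\mcX_K|$ and $|\mcY|+1$. Write $s_0:=1$ and $\sigma:=\sum_{i=0}^Ks_i$. Constants implied by $O(\cdot)$ depend only on the channel and its boxes.

\paragraph{Codebook Generation}

For any probability vector $r$ with at most $N$ entries, there are integers $n_j\ge0$ with sum $D$ such that $n_j\le(D+N^2)r_j$. To see this, round each $Dr_j$ down, and add the deficit, which is less than $N$, to an entry with $r_j\ge1/N$.

Given $s\in(0,\infty)^K$, apply this rounding to an optimal mixture from Lemma~\ref{lem:basic}(a). This assigns an atom $p$ to each $u\in[1:D]$. Apply it again to each $p_i$, to assign a letter $\phi_i(u,v)\in\mcX_i$ to each $v\in[1:D]$. The counts
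\[
 a_i(u,z):=|\{v:\phi_i(u,v)\in\mcB^i_z\}|
\]
are at most $(D+N^2)\,p_i(\mcB^i_z)$. Hence for every $y$,
\begin{equation}
 \sum_{u=1}^D\sum_{z\in\mcZ_y}\prod_{i=1}^Ka_i(u,z)^{s_i}\le(D+N^2)^\sigma\rho(s).
\label{eq:letter}
\end{equation}
One such family of maps is agreed in advance for each $s$.

\paragraph{One Phase}

A phase starts with weights $s$ known to everyone, an $L$-bit string $\omega^0$ known to all transmitters, and an $L$-bit string $\omega^i$ known to transmitter $i$ for each $i\ge1$. Read $\omega^0$ as $u_{1:m}$ and $\omega^i$ as $v^i_{1:m}$, with entries in $[1:D]$. At step $t$, transmitter $i$ sends $\phi_i(u_t,v^i_t)$.

After $m$ steps, all transmitters know $b=(u_{1:m},z_{1:m})$. This confines $v^i_{1:m}$ to a known set of size
\[
 \alpha_i(b):=\prod_{t=1}^ma_i(u_t,z_t)\ge1 .
\]
Let $\tilde\omega^i$ be the position of $v^i_{1:m}$ in that set, written with $\ell_i:=\lceil\log\alpha_i(b)\rceil\le L$ bits. The transmitters jointly send $\ell_1,\dots,\ell_K$ to the receiver, using $K\lceil\log(L+1)\rceil$ further steps.

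Everyone can now form the list $\mcL$ of all $b'=(u'_{1:m},z'_{1:m})$ such that $z'_t\in\mcZ_{y_t}$ for all $t$, and $2^{\ell_i-1}<\alpha_i(b')\le2^{\ell_i}$ for all $i\ge1$. Let $\tilde\omega^0$ be the position of $b$ in $\mcL$, written with $\ell_0:=\lceil\log|\mcL|\rceil$ bits. Since $|\mcL|\le(D|\mcZ|)^m$, we have $\ell_0=O(L)$.

The phase has three properties. Each $\tilde\omega^i$ is known to every transmitter that knew $\omega^i$. All lengths $\ell_i$ are known to everyone, including the receiver. Finally, the channel outputs and $\tilde\omega^0,\dots,\tilde\omega^K$ determine $\omega^0,\dots,\omega^K$.

To bound the lengths, multiply \eqref{eq:letter} over the $m$ outputs:
\[
 2^{\sum_{i=0}^Ks_i(\ell_i-1)}\le\sum_{b'\in\mcL}\prod_{i=1}^K\alpha_i(b')^{s_i}\le(D+N^2)^{m\sigma}\rho(s)^m .
\]
As $D\ge m$, we have $m\log(D+N^2)\le L+2N^2$. With $c:=2N^2+1$, every noise sequence therefore gives
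\begin{equation}
 \sum_{i=0}^Ks_i(\ell_i-L-c)\le-mE(s).
\label{eq:phase}
\end{equation}

\paragraph{Choice of Weights}

Inequality \eqref{eq:phase} controls only a weighted sum, and the noise may decide which strings shrink. We compensate by changing the weights between phases.

Keep a common buffer $0$, and a buffer $i$ at each transmitter $i$. Each initially holds $L$ zeros. Their lengths $Q=(Q_0,\dots,Q_K)$ will always be at least $L$ and known to everyone. Repeat the following $m^2$ times.
\begin{enumerate}
\item Set $s_i=Q_i/Q_0$. Remove the first $L$ bits $\omega^i$ of each buffer and run a phase on them.
\item Append $\tilde\omega^i$ to buffer $i$, followed by $\lceil mR_i\rceil$ new bits of the message $M^i$.
\item Pad any buffer shorter than $L$ with zeros, up to length $L$.
\end{enumerate}
Put $\Delta_i:=\ell_i+\lceil mR_i\rceil-L-c-1$. By \eqref{eq:phase} and the second remark after the theorem,
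\begin{equation}
 \sum_{i=0}^KQ_i\Delta_i\le mQ_0\Bigl(\sum_{i=0}^Ks_iR_i-E(s)\Bigr)\le0 .
\label{eq:drift}
\end{equation}
The new lengths satisfy
\[
 Q_i'\le\max\{L,Q_i+\Delta_i\}+c+1 .
\]
Lemma~\ref{lem:basic}(b) gives $R_i\le\log|\mcY|$. So there is a $\beta=O(L)$ with $\|\Delta\|_2^2+(K+1)L^2\le\beta^2$ in every phase. Using \eqref{eq:drift} and $\max\{L,t\}^2\le L^2+t^2$, we obtain
\[
 \|Q'\|_2\le\sqrt{\|Q\|_2^2+\beta^2}+c',\qquad c':=(c+1)\sqrt{K+1}.
\]
Initially $\|Q\|_2\le\beta$. By induction, $\|Q\|_2\le\beta\sqrt{j+1}+c'j$ after $j$ phases. Hence the final buffers hold $O(m^2\log m)$ bits, whatever the messages and the noise.

\paragraph{Zero Error}

The final buffers are sent uncoded. Each active transmitter first passes its buffer to the others. An inactive transmitter has added no message bits, so by induction its buffer is already known to all transmitters. They then send every buffer jointly to the receiver.

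The receiver undoes the phases in reverse order. It knows all the lengths, so it can strip the padding and read off the new message bits and the strings $\tilde\omega^i$. From these it recovers the strings $\omega^i$, and thus the previous buffers. Every message bit is recovered exactly.

The code carries at least $m^3R_i$ bits of message $i$ in at most $m^3+O(m^2\log m)$ channel uses. Given $n$, take the largest $m$ for which this bound is at most $n$. Then $m^3\ge n-O(n^{2/3}\log n)$, which proves \eqref{eq:finite}. Since $\mcR$ is closed, $\mcC^f_0=\mcR$. \hfill$\blacksquare$

\subsection{Channels That Are Not Rectangular}

\begin{corollary}
\label{cor:output}
Consider a finite MAC with output feedback.

(a) For any partition of the fibres into boxes, the region of Theorem~\ref{thm:main} contains $\mcC^f_0$.

(b) If $K=2$, the section $R_1=0$ of $\mcC^f_0$ equals that of the region in Theorem~\ref{thm:main} for transmitter 2 overhearing transmitter 1.

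(c) Let $K=2$, with binary inputs, and let the MAC be nondegenerate. If no fibre has exactly three points, then Theorem~\ref{thm:main} gives $\mcC^f_0$. Otherwise $\mcC^f_0$ consists of the $R\ge0$ with $R_0+R_1+R_2\le1$, where $R_i=0$ is imposed for $i\in\{1,2\}$ if every two input pairs that differ only in coordinate $i$ share a fibre.
\end{corollary}

\begin{IEEEproof}
Part (a) holds because $Z_k$ determines $Y_k$. For (b), fix the value of $M^1$. Transmitter 2 can then compute every input of transmitter 1, so overhearing adds nothing.

For (c), a subset of $\{0,1\}^2$ with one, two or four points has only boxes as overlap classes. If a fibre has three points, then it and one other fibre cover all input pairs. At each time, one of these two outputs is compatible with at least half of the remaining message triples, so $\mu^0\mu^1\mu^2\le2^n$. The vanishing rates follow as in the converse above, with fibres in place of boxes. Each remaining message can be sent alone at one bit per use, and time sharing completes the proof.
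\end{IEEEproof}

{\em Remark:} For $K=2$, rectangularity is exactly what keeps the overlap classes of the remaining messages box-shaped under every code. If it fails, some fibre $\mcG_y$ contains $(a,b)$, $(a,b')$ and $(a',b)$ but not $(a',b')$. Let transmitter 1 send $a'$ for one chosen message and $a$ for the rest, and let transmitter 2 use $b'$ and $b$ likewise. The output $y$ then excludes exactly one message pair. By repetition, \emph{every} nonempty set of message pairs can occur as a conditional range.

\section{Evaluation for Specific Channels}
\label{sec:examples}

All channels in this section are rectangular and nondegenerate, with two active transmitters and output feedback. The \emph{sum capacity} is the largest $R_1+R_2$ in $\mcC^f_0$.

\subsection{The Capture Channel}

Let the inputs be binary. The output is $0$ if both inputs are $0$. Otherwise it is the index of a transmitter that sent $1$, with ties broken by the noise. Neither input is determined by the output and the other input.

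\begin{proposition}
The sum capacity of the capture channel is $2\log\varphi\approx1.388$, where $\varphi=(1+\sqrt5)/2$.
\end{proposition}

\begin{IEEEproof}
Write $p_i$ for the weight of the letter $1$. Then
\[
 F_0=(1-p_1)^{s_1}(1-p_2)^{s_2},\quad F_1=p_1^{s_1},\quad F_2=p_2^{s_2}.
\]
Since $1-\varphi^{-2}=\varphi^{-1}$, one of $p_1$, $p_2$ and $(1-p_1)(1-p_2)$ is at least $\varphi^{-2}$. Uniform $\lambda$ in \eqref{eq:dual} gives $\rho(s,s)\ge\varphi^{-2s}/3$. Letting $s\to\infty$ proves the upper bound.

Conversely, put $\bar s=(s_1+s_2)/2$ and $p_i=\varphi^{-2\bar s/s_i}$, so that $F_1=F_2=\varphi^{-2\bar s}$. The map $t\mapsto t\log(1-\varphi^{-2\bar s/t})$ is concave, being the perspective of a concave function. Hence $F_0\le(1-\varphi^{-2})^{2\bar s}=\varphi^{-2\bar s}$. So $E(s_1,s_2)\ge(s_1+s_2)\log\varphi$, and $(0,\log\varphi,\log\varphi)\in\mcR$.
\end{IEEEproof}

\subsection{Adder and Union Channels}

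These channels belong to Dueck's class. We include them because \eqref{eq:rho} makes their evaluation short. Put $\theta=\frac12\ln(2+\sqrt3)$, so that $\cosh2\theta=2$, and let
\[
 \psi(s):=s\log\bigl(2\cosh(\theta/s)\bigr).
\]

\begin{proposition}
For the binary adder $Y=X^1+X^2$, a nonnegative triple $(R_0,R,R)$ lies in $\mcC^f_0$ if and only if $R_0+2sR\le2\psi(s)-1$ for all $s\ge1$.
\end{proposition}

\begin{IEEEproof}
Give the letter $1$ the weight $e^{\pm\theta/s_i}/(2\cosh(\theta/s_i))$ in $p_i$, mixing equally over a common sign. All three outputs then have mean value $2^{1-\psi(s_1)-\psi(s_2)}$. As $\psi$ is convex,
\[
 E(s_1,s_2)\ge2\psi\bigl((s_1+s_2)/2\bigr)-1 .
\]
It remains to prove equality when $s_1=s_2=s\ge1$.

In \eqref{eq:dual}, take $\lambda=(a,b,a)$ with $b/a=r(\theta/s)$, where $r(t):=\sinh((2s-1)t)/\sinh t$. This function is nondecreasing and at least one. The sum $G(p_1,p_2)=\sum_y\lambda_yF_y$ is a symmetric bilinear form in the vectors $(p_i(0)^s,p_i(1)^s)$, with determinant $a^2-b^2\le0$. Hence $G(p_1,p_2)^2\ge G(p_1,p_1)G(p_2,p_2)$, and the minimum is attained with $p_1=p_2$.

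For $p_1(1)=p_2(1)=e^t/(2\cosh t)$,
\[
 G=\frac{2a\cosh(2st)+2b}{(2\cosh t)^{2s}} .
\]
This is even in $t$, and for $t>0$ its derivative has the sign of $ar(t)-b$. It is therefore least at $t=\theta/s$, where it equals $2^{1-2\psi(s)}$.
\end{IEEEproof}

{\em Remark:} For $R_0=0$, minimising over $s$ gives the largest symmetric rate as the binary entropy of $\frac12-\frac1{2\log(2+\sqrt3)}$, about $0.7897$. This agrees with \cite{belokopytov}.

The \emph{union channel} has inputs in $[1:q]$ and outputs the set $\{X^1,X^2\}$. Its ordinary feedback capacity and near-optimal zero-error codes are studied in \cite{jpv}. The mixture below is of the kind used there for the ordinary capacity.

\begin{proposition}
For $q\ge5$, the sum capacity of the union channel equals the full-cooperation bound $\log\binom{q+1}2$.
\end{proposition}

\begin{IEEEproof}
Here $|\mcY|=\binom{q+1}2$, so the upper bound is Lemma~\ref{lem:basic}(b).

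Define a random probability vector $w$ on $[1:q]$. With probability $(q-1)^2/((q+1)(q-2)^2)$, it puts mass $1-1/q$ on a uniformly chosen letter and spreads the rest evenly. Otherwise it is uniform. Direct calculation gives $\mathbb E\sum_xw(x)^2=2/(q+1)$, and the mean Shannon entropy of $w$ is
\[
 \bar H=\log q-\frac{(q-1)^2\log(q-1)}{q(q+1)(q-2)} .
\]
By the first identity and symmetry, $\mathbb E\,F_y((w,w),(1,1))=1/|\mcY|$ for every $y$.

Let $\zeta_i=\sum_xw(x)^{1/s_i}$ and $p_i=w^{1/s_i}/\zeta_i$, and reweight the law of $w$ in proportion to $\zeta_1^{s_1}\zeta_2^{s_2}$. All boxes are single points, so every output then has mean value $1/(|\mcY|\,\mathbb E[\zeta_1^{s_1}\zeta_2^{s_2}])$. Jensen's inequality gives $s_i\log\zeta_i\ge(s_i-1)H(w)$, and then
\[
 E(s_1,s_2)\ge\log|\mcY|+(s_1+s_2-2)\bar H .
\]
Thus $R_1=R_2=\frac12\log|\mcY|$ is achievable if $2\bar H\ge\log|\mcY|$, that is, if
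\[
 \log\frac{2q}{q+1}\ge\frac{2(q-1)^2\log(q-1)}{q(q+1)(q-2)} .
\]
For $q=5$ this reads $0.736\ldots\ge0.711\ldots$\,. For $q\ge6$, the left side is at least $\log(12/7)>0.777$, and the right side is at most $\frac2q\log(q-1)\le\frac13\log5<0.774$.
\end{IEEEproof}

\subsection{Failure of Additivity}

Shannon's expression \eqref{eq:shannon} is additive over parallel channels. The sum capacity of rectangular MACs is not.

Let the first MAC have inputs $X^i=(a^i,b^i)\in\{0,1\}^2$, noise $W\in\{1,2\}$, and output $(W,a^1,a^2,b^W)$. If $W$ always equals $2$ and the other messages are fixed, the outputs are determined by the bits $a^1$. Hence $R_1\le1$, and likewise $R_2\le1$. The sum capacity is $2$. Let the second MAC be the modulo-two adder, with sum capacity $1$.

In parallel they achieve sum rate $4$. Whichever transmitter lost its bit $b^i$ repeats it on the second MAC at the next step, while the other sends $0$ there. The gain comes from favouring the transmitter that the noise has held back, which is the role of the changing weights in Theorem~\ref{thm:main}.

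\section{Stabilisation over MACs with Feedback}
\label{sec:control}

Consider the plant
\[
 \xi_{k+1}=A\xi_k+Bu_k+v_k,\qquad o^i_k=C_i\xi_k+e^i_k,\quad i=1,2,
\]
with state $\xi_k\in\mathbb R^\nu$. The initial state, the disturbances $v_k$ and the errors $e^i_k$ range over known balls of positive radius centred at the origin. Assume that $(A,B)$ is controllable, that the state is observable from the two sensors together, and that every eigenvalue of $A$ has modulus at least one.

Sensor $i$ chooses $X^i_k$ from $o^i_{1:k}$ and the past feedback. The controller chooses $u_k$ from $Y_{1:k}$. The plant is \emph{stabilisable over the MAC} if some such maps keep $\xi_k$ bounded, uniformly over time and all uncertainties.

The two unobservable subspaces are $A$-invariant and meet only at zero. So there are coordinates $\xi=(\xi^0,\xi^1,\xi^2)$ in which
\[
 A=\begin{pmatrix}A_0&0&0\\ \ast&A_1&0\\ \ast&0&A_2\end{pmatrix}
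\]
and the part observable by sensor $i$ is $(\xi^0,\xi^i)$. Put $h_i:=\log|\det A_i|$, with $h_i=0$ for an empty block.

\begin{theorem}
\label{thm:control}
Take a finite two-transmitter MAC with output or box feedback, and a plant as above. Stabilisability implies $(h_0,h_1,h_2)\in\mcC^f_0$. Conversely, the plant is stabilisable if $(h_0+\epsilon,h_1+\epsilon,h_2+\epsilon)\in\mcC^f_0$ for some $\epsilon>0$.
\end{theorem}

{\em Remark:} The reduction uses the usual volume and quantisation arguments \cite{matveev,nair,znf}. Its interest here is that Theorem~\ref{thm:main} and Corollary~\ref{cor:output} make it explicit. For a nondegenerate rectangular MAC with both transmitters active, the necessary condition is
\[
 |\det A_0|\,|\det A_1|^{s_1}|\det A_2|^{s_2}\,\rho(s_1,s_2)\le1\quad\forall s_1,s_2\ge1 .
\]

\begin{IEEEproof}
Use the maximum norm, and write $\mathbb B(r)$ for the ball of radius $r$ in the relevant dimension.

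\emph{Necessity.} Suppose that $\|\xi_k\|\le\Gamma$ always, and that all initial states in $\mathbb B(r_0)$ are allowed. In block $i$, choose a maximal set $P_i\subseteq\mathbb B(r_0)$ whose images under $A_i^n$ are more than $2\Gamma$ apart. Comparing volumes gives $\log|P_i|\ge nh_i-O(1)$.

Take the initial state from $P_0\times P_1\times P_2$, with zero disturbances and errors. The measurements of sensor $i$ depend only on the initial blocks $0$ and $i$ and on past channel outputs. The sensors therefore implement a feedback code with message sets $P_0,P_1,P_2$.

Two initial states $\xi,\xi'$ with the same $n$ channel outputs receive the same controls, so $\|A^n(\xi-\xi')\|\le2\Gamma$. This forces their blocks $0$ to agree, and then their blocks $1$ and $2$. The code has zero error. Let $n\to\infty$.

\emph{Sufficiency.} By concatenation, there are zero-error codes of arbitrarily large length $n$ with $\mu^i\ge2^{n(h_i+\epsilon/2)}$. Work in epochs of length $\tau=n+n_0$. The constant $n_0$ allows for $\nu$ measurement steps, one short message from sensor 1, and $\nu$ final control steps. The control is zero outside those final steps. We fix $n$ first and a large $\Gamma$ afterwards.

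Suppose that an epoch starts at a state $\xi\in\mathbb B(\Gamma)$. From its first $\nu$ measurements, sensor $i$ estimates blocks $0$ and $i$ of
\[
 \eta:=(2/\Gamma)A^\tau\xi .
\]
For large $\Gamma$ the error is below $1/4$. Each sensor rounds its estimate to the nearest integers. The two versions of block $0$ differ by at most one in each coordinate. Sensor 1 sends its version modulo $3$, and sensor 2 reads this from the feedback and adopts that version. They now hold an integer vector $\hat\eta$ with $\|\hat\eta-\eta\|\le1$, of which sensor $i$ knows blocks $0$ and $i$.

By the eigenvalue assumption, $g:=\|A^{-\tau}\|$ grows at most polynomially in $\tau$. We have $\hat\eta\in A^\tau\mathbb B(r)$ with $r=2+g$. So block $0$ lies in $A_0^\tau\mathbb B(r)$. Two points of $A^\tau\mathbb B(r)$ with the same block $0$ differ in block $i$ by an element of $A_i^\tau\mathbb B(2r)$. Thus, given block $0$, block $i$ lies in a known translate of that set.

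The unit cubes centred at the integer points of a translate of $A_i^\tau\mathbb B(2r)$ lie in a translate of $A_i^\tau\mathbb B(2r+g)$. The number of such points is therefore at most $(4r+2g)^\nu2^{\tau h_i}$, which is below $\mu^i$ for large $n$. The code can deliver block $0$ as the common message, and the position of block $i$ in its list as private message $i$.

In the last $\nu$ steps, the controller applies inputs whose total effect on the state is $-\Gamma\hat\eta/2$. The epoch ends with a state of norm at most $\Gamma/2$ plus a disturbance term independent of $\Gamma$. For large $\Gamma$, this state and all initial states lie in $\mathbb B(\Gamma)$. The state within an epoch is then uniformly bounded as well.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}

A weighted count of overlap classes was shown to determine the zero-error feedback capacity region of every finite rectangular MAC, with any number of transmitters and one common message. The same formula covers finite two-transmitter MACs with feedback and overhearing, and leads to the region for two binary inputs. For the two-sensor plants considered, it gives explicit stabilisability conditions.

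The region of a general MAC under output feedback is not determined here, and neither is the region without feedback studied in \cite{zne}. It also remains to find the true order of the finite block-length loss in \eqref{eq:finite}, and to treat messages shared by only some of the transmitters.

\end{document}
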